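# Kernel Two-Sample Tests with Nearly as Many Kernels as Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mahalanobis aggregated MMD (MMMD) test of Chatterjee and Bhattacharya combines the maximum mean discrepancy (MMD) estimates of $r$ kernels. Its null distribution and bootstrap calibration were established for fixed $r$. We prove finite-sample versions of these results in which $r$ may grow and the covariance matrix may be arbitrarily ill conditioned. Under a fourth moment condition, the vector of estimates is approximated by its Gaussian chaos, uniformly over centered ellipsoids and half-spaces, whenever $r=o(N)$, where $N$ is the sample size. The unmodified MMMD test has asymptotically exact level under a leverage condition, which for regular families of kernels again reduces to $r=o(N)$. Both thresholds are sharp. We also derive the local power for growing $r$ and prove consistency for $r=o(N^2)$.

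## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent i.i.d. samples from distributions $P$ and $Q$ on a space $\mathcal X$, and put $N=m+n$. We consider testing
$$H_0:P=Q\qquad\text{versus}\qquad H_1:P\ne Q .$$
The MMD test [7] is a standard tool for this problem, but its power is sensitive to the kernel. This has led to procedures that use several kernels at once [4, 16, 18].

Chatterjee and Bhattacharya [4] combine $r$ MMD estimates through their Mahalanobis norm. Their main theorem states that, for fixed $r$, the vector of estimates converges under $H_0$ to a vector of double Wiener–Itô integrals. From it they obtain the null law of the MMMD statistic and a calibration by the Gaussian multiplier bootstrap. For growing $r$ they give no distributional approximation. They show that a conservative test is consistent if all $r$ population discrepancies are bounded away from zero and
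$$r\log r=o(\lambda_{\min}\sqrt N),\tag{1.1}$$
where $\lambda_{\min}$ is the least eigenvalue of the null covariance matrix [4, Theorem 8.1]. They ask what happens when $r$ is comparable to the sample size. For Gaussian kernels with nearby bandwidths, $\lambda_{\min}$ can be exponentially small in $r$, and then (1.1) permits only $r=O(\log N)$.

Later work on high-dimensional degenerate $U$-statistics has focused on maxima. Imai and Koike [11] obtain Gaussian approximations over rectangles. Cai and Hu [1] obtain chaos and bootstrap approximations for the largest coordinate. Both allow exponentially many coordinates, but neither treats a Euclidean or Mahalanobis norm. For Euclidean norms, Fang and Koike [6] showed that dimension $o(N)$ is the threshold for sums of independent vectors. Chakraborty and Das [3] treat norms of *nondegenerate* $U$-statistics through the Hájek projection, which vanishes for the MMD under $H_0$. A single degenerate statistic is treated in [10]. We know of no corresponding result for the norm of a growing vector of degenerate statistics, with or without an estimated covariance matrix.

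Our results are as follows.

* *Null distribution.* Theorem 3.1 is a dimension-free Berry–Esseen bound for the norm of a vector of MMD estimates. Corollary 3.1 extends the main theorem of [4] from fixed $r$ to $r=o(N)$.
* *Calibration.* Theorem 4.1 bounds the level error of the MMMD test, with the covariance estimate and bootstrap of [4], and with no condition on $\lambda_{\min}$.
* *Power.* One characteristic kernel suffices for consistency when $r=o(N^2)$ (Proposition 4.1). Theorem 5.1 gives the local power for growing $r$.
* *Sharpness.* For Gaussian kernels on a circle with a nonuniform density, the chaos approximation holds if and only if $r=o(N)$. In a second example we compute the incorrect limiting level when $r$ is proportional to $N$ (Theorem 6.1).

The proofs use the invariance principle of Rotar and of Mossel, O'Donnell and Oleszkiewicz [13], with the anti-concentration inequality of [2]. As in [9], we apply it after removing a small remainder. The main work is to bound every error relative to the standard deviation of the squared norm, which can be as small as $\sqrt r$ while its mean is $r$. Our aim is the range of $r$, and the exponent $1/30$ below is not optimized. For $r=1$ better exponents are known [10].

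## 2. MMD Estimates and Their Mahalanobis Aggregation

We assume $\min(m,n)\ge\max(2,\rho_0N)$ for a fixed $\rho_0>0$. Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $\rho_0$, while $P$, $r$ and the kernels may depend on $N$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\|\cdot\|_2$ for $L^2$ norms, and $d_K$ for the Kolmogorov distance. The variables $X,X'$ are independent with law $P$.

### 2.1. The Vector of MMD Estimates

Let $Z_1,\dots,Z_N$ be the pooled sample, with $Z_i=X_i$ for $i\le m$. For a symmetric measurable $K$, the rescaled unbiased estimate of the squared MMD is
$$U(K)=\frac{mn}{\sqrt2N}\left\{\frac{\sum_{i\ne j}K(X_i,X_j)}{m(m-1)}+\frac{\sum_{i\ne j}K(Y_i,Y_j)}{n(n-1)}-\frac{2\sum_{i,j}K(X_i,Y_j)}{mn}\right\}.$$
Thus $U(K)=\sum_{i\ne j}c_{ij}K(Z_i,Z_j)$ for a symmetric matrix $(c_{ij})$ with zero diagonal and zero row sums. For $i\ne j$,
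$$c_{ij}=\frac{e_ie_j}{\sqrt2}\{1+O(N^{-1})\},\qquad e_i=\sqrt{\frac{mn}{N}}\left(\frac{\mathbf 1\{i\le m\}}m-\frac{\mathbf 1\{i>m\}}n\right),\tag{2.1}$$
and $\sum_ie_i^2=1$.

A function on $\mathcal X^q$ is *canonical* if its $P$-integral in each variable is zero. The centered kernel
$$K^\circ(x,y)=K(x,y)-\mathbb EK(x,X')-\mathbb EK(X,y)+\mathbb EK(X,X')$$
is canonical, and $U(K)=U(K^\circ)$.

Let $I_q$ denote the $q$-fold Wiener–Itô integral over $L^2(P)$, and put $G(v)=I_2(v)/\sqrt2$. Both $U$ and $G$ act coordinatewise on vector-valued kernels. Given $K_1,\dots,K_r\in L^2(P^2)$, set
$$\mathbf k=(K_1^\circ,\dots,K_r^\circ)^\top,\qquad \Sigma=\mathbb E[\mathbf k(X,X')\mathbf k(X,X')^\top].$$
In this notation, [4, Theorem 3.1] says that $U(\mathbf k)\to G(\mathbf k)$ in distribution under $H_0$ when $\mathbf k$ is fixed.

### 2.2. The MMMD Test

For $i,j\le m$, let $\hat{\mathbf k}_{ij}\in\mathbb R^r$ collect the $(i,j)$ entries of the $r$ doubly centered Gram matrices of $X_1,\dots,X_m$. With i.i.d. standard normal multipliers $\xi_i$, independent of the data, put
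$$\hat\Sigma=\frac1{m^2}\sum_{i,j\le m}\hat{\mathbf k}_{ij}\hat{\mathbf k}_{ij}^\top,\qquad U^*=\frac1{\sqrt2m}\sum_{i,j\le m}(\xi_i\xi_j-\mathbf 1\{i=j\})\hat{\mathbf k}_{ij}.$$
For a deterministic ridge parameter $\lambda\ge0$, define
$$T=U(\mathbf k)^\top(\hat\Sigma+\lambda I)^{-1}U(\mathbf k),\qquad T^*=U^{*\top}(\hat\Sigma+\lambda I)^{-1}U^* .$$
For singular $A\succeq0$ we read $w^\top A^{-1}w$ as $\sup_u(2u^\top w-u^\top Au)\in[0,\infty]$.

Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data. The test rejects when $T>\hat t_\alpha$, where $\hat t_\alpha$ is the $(1-\alpha)$-quantile of $T^*$ under $\mathbb P^*$. For $\lambda=0$, the statistics $T$ and $T^*$ are exactly $N^2T_{m,n}$ and $\hat T_m$ of [4].

## 3. Null Distribution

Let $v$ be a symmetric canonical kernel with values in a Euclidean space of any dimension, with $0<\mathbb E|v(X,X')|^4<\infty$. Put
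$$S=\mathbb E[vv^\top],\qquad\psi(x)=\mathbb E|v(x,X')|^2,\qquad \delta(v)=\frac1{\|S\|_F^2}\left(\frac{\mathbb E\psi(X)^2}{N}+\frac{\mathbb E|v|^4}{N^2}\right).$$

**Theorem 3.1.** *Under $H_0$,* $\;d_K\big(|U(v)|^2,|G(v)|^2\big)\lesssim\delta(v)^{1/30}$.

To apply this to the joint law of the MMD estimates, suppose $\Sigma$ is invertible. This loses nothing, since linearly dependent kernels can be dropped. Put $h=\Sigma^{-1/2}\mathbf k$ and
$$\Gamma(x)=\mathbb E[h(x,X')h(x,X')^\top],\qquad\kappa_1=\big\|\mathbb E[\Gamma(X)\operatorname{tr}\Gamma(X)]\big\|,\qquad\kappa_2=\big\|\mathbb E[|h|^2hh^\top]\big\| .$$
The last matrix is, up to a shift, the Móri–Rohatgi–Székely kurtosis matrix of $h$. Let $\mathcal C$ consist of all half-spaces and all centered ellipsoids $\{w:w^\top Aw\le t\}$ with $A\succeq0$.

**Corollary 3.1.** *Under $H_0$,*
$$d_{\mathcal C}:=\sup_{E\in\mathcal C}\big|\mathbb P(U(\mathbf k)\in E)-\mathbb P(G(\mathbf k)\in E)\big|\lesssim\left(\frac{\kappa_1}N+\frac{\kappa_2}{N^2}\right)^{1/30}.$$
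*In particular, if $\mathbb E(u^\top\mathbf k)^4\le\kappa\,(u^\top\Sigma u)^2$ for all $u$, then $d_{\mathcal C}\lesssim(\kappa r/N)^{1/30}$.*

Both results are proved in Appendix B. The numbers $\kappa_1,\kappa_2$ depend only on the linear span of the kernels, so the conditioning of $\Sigma$ plays no role.

**Remark 3.1.** Corollary 3.1 contains [4, Theorem 3.1]. For fixed bounded kernels this is the Cramér–Wold device. Fixed square-integrable kernels follow by approximation, because $U$ and $G$ are bounded maps on canonical $L^2$ kernels, uniformly in $N$, and positive definiteness is never used.

## 4. Calibration by the Gaussian Multiplier Bootstrap

Suppose $\Sigma\ne0$ and $\Sigma+\lambda I$ is invertible. From now on $h=(\Sigma+\lambda I)^{-1/2}\mathbf k$. Define $\Gamma$ as above, let $S=\mathbb E[hh^\top]\preceq I$, and put
$$s=\operatorname{tr}S,\qquad L=\sup_{x,y}|h(x,y)|^2,\qquad\gamma=\sup_x\|\Gamma(x)\|,\qquad\varepsilon=\frac{s}{\|S\|_F^2}\cdot\frac{L+\gamma s}N .$$
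Here $L$ is the largest leverage of a pair of observations, and $s,\gamma\le L$. For the unregularized test,
$$\varepsilon=\frac{L+\gamma r}{N},\qquad L=\sup_K\frac{\|K^\circ\|_\infty^2}{\|K^\circ\|_2^2},\qquad\gamma=\sup_{K,x}\frac{\mathbb EK^\circ(x,X')^2}{\|K^\circ\|_2^2},\tag{4.1}$$
where $K$ ranges over the nonzero linear combinations of $K_1,\dots,K_r$.

**Theorem 4.1.** *Under $H_0$ the following hold.*

1. $d_K(T,|G(h)|^2)\lesssim\varepsilon^{1/30}$.
2. *With probability at least $1-C\varepsilon^{1/30}$,*
$$\sup_t\big|\mathbb P^*(T^*\le t)-\mathbb P(|G(h)|^2\le t)\big|\le C\varepsilon^{1/30}.$$
3. $\sup_{0<\alpha<1}|\mathbb P(T>\hat t_\alpha)-\alpha|\lesssim\varepsilon^{1/30}$.

The proof is in Appendix C.

**Remark 4.1.** Suppose only that $0\le K_a\le1$. For $\lambda=0$ we have $L\le4r/\lambda_{\min}(\Sigma)$, so $\varepsilon\le8r^2/(\lambda_{\min}(\Sigma)N)$. Hence the level is asymptotically exact throughout the range (1.1). For $\lambda=\tau r$ with $0<\tau\le1$, we have $L\le4/\tau$ and $\|S\|_F\ge\mu/(\mu+\tau)$, where $\mu=\|\Sigma\|/r$. Then $\varepsilon\lesssim(1+\tau/\mu)^2/(N\tau^3)$, so a ridge permits arbitrarily many kernels when $\mu$ is bounded below.

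Consistency needs much less.

**Proposition 4.1.** *Fix $P\ne Q$, $\alpha\in(0,1)$ and a bounded characteristic kernel $K_1$. Let $K_2,\dots,K_r$ be arbitrary, $\lambda=O(1)$ and $r=o(N^2)$. Then $\mathbb P(T>\hat t_\alpha)\to1$.*

*Proof.* Since $\mathbb E^*U^*U^{*\top}=\hat\Sigma$, we have $\mathbb E^*T^*\le r$ and hence $\hat t_\alpha\le r/\alpha$. On the other hand, $T\ge U(K_1)^2/(\hat\Sigma_{11}+\lambda)$. The denominator is bounded, and the MMD estimate for $K_1$ converges in probability to a positive number [7]. Thus $T\ge cN^2$ with probability tending to one, for some $c>0$. ∎

## 5. Local Asymptotic Power

Fix $P$ and a function $g\in L^2(P)$ that has mean zero and is bounded below. Consider
$$H_1:\ dQ/dP=1+g/\sqrt N,$$
which includes the contamination model of [4]. Let $\theta=\sqrt{mn}/N$ and $(hg)(x)=\mathbb E[h(x,X')g(X')]$, and define
$$G_g=G(h)+\sqrt2\,\theta I_1(hg)+\frac{\theta^2}{\sqrt2}\,\mathbb E[h(X,X')g(X)g(X')].$$
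Let $t_\alpha$ be the $(1-\alpha)$-quantile of $|G(h)|^2$.

**Theorem 5.1.** *Suppose $\varepsilon\to0$. Under $H_1$, $d_K(T,|G_g|^2)\to0$, and the power of the test is $\mathbb P(|G_g|^2>t_\alpha)+o(1)$. If moreover $\lambda=0$ and $\gamma^2=o(r)$, the power tends to $\alpha$.*

The proof is in Appendix D. The first assertion extends [4, Corollary 5.1]. The second shows that the nontrivial Pitman efficiency found there can be lost when $r\to\infty$ without a ridge.

## 6. How Many Kernels Can Be Aggregated?

In this section $\lambda=0$, and constants may depend on the fixed ingredients of the following families.

* **(a) Coordinatewise kernels.** $P$ is the law of an i.i.d. sequence and $K_a(x,y)=K(x_a,y_a)$, where $K$ is bounded and $\|K^\circ\|_2>0$.
* **(b) A grid of Gaussian kernels.** $\mathcal X$ is the unit sphere $\mathbb S^d$, and $P$ has a density $p$ with respect to the uniform law, bounded away from $0$ and $\infty$. The kernels are $K_a(x,y)=e^{-a|x-y|^2}$, $1\le a\le r$.
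* **(c) Arbitrarily spaced bandwidths.** $\mathcal X$ is a compact connected subset of a Euclidean space with more than one point. Every ball of radius $t\le1$ centered in $\mathcal X$ has $P$-measure at least $ct^d$. The kernels are $K_a=e^{-\nu_aD}$ with distinct $\nu_a\in(0,\bar\nu]$, where $D=|x-y|^2$ (Gaussian) or $D=|x-y|$ (Laplace).

**Proposition 6.1.** *In each family $\Sigma$ is invertible and the following bounds hold.*

| Family | $L$ | $\gamma$ | $\varepsilon\to0$ if | Condition (1.1) forces |
|---|---|---|---|---|
| (a) | $O(r)$ | $O(1)$ | $r=o(N)$ | $r\log r=o(\sqrt N)$ |
| (b) | $O(r^d)$ | $O(1)$ | $r=o(N^{1/d})$ | $r=O(\log N)$ |
| (c) | $O(r^{4d})$ | $O(r^{4d})$ | $r=o(N^{1/(4d+1)})$ | $r=O(\log N)$ |

The next theorem shows that $r=o(N)$ cannot be relaxed in Corollary 3.1 or in Theorem 4.1. We do not claim that the other ranges in the table are sharp.

**Theorem 6.1.**

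1. *In family (b), let $d=1$ and let $p$ be continuous and nonconstant. Then $d_{\mathcal C}\to0$ if and only if $r/N\to0$.*
2. *In family (a), let the coordinates be uniform on $\{-1,1\}$ and let $K(x,y)=e^{-(x-y)^2}$. If $r/m\to c\in(0,\frac12]$, then under $H_0$*
$$\mathbb P(T>\hat t_\alpha)\to1-\Phi\Big(\Phi^{-1}(1-\alpha)\sqrt{1+4c/7}\Big),$$
*where $\Phi$ is the standard normal distribution function.*

For $\alpha<1/2$ this limit is below $\alpha$. This agrees with the remark in [4, Section 8] that aggregated tests become conservative for large $r$. Both results are proved in Appendix E.

## Appendix A. Preliminaries

In the appendices the $Z_i$ are i.i.d. with law $P$, and $v_{ij}=v(Z_i,Z_j)$. We use three standard facts.

First, $\mathbb EI_q(f)^2=q!\|\operatorname{sym}f\|_2^2$, integrals of different orders are orthogonal, and products are given by the product formula [12, Chapter 7].

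Second, if $R$ is a sum of Wiener–Itô integrals of order at most four and has variance one, the Carbery–Wright inequality [2] gives
$$\sup_t\mathbb P(|R-t|\le\eta)\lesssim\eta^{1/4}.\tag{A.1}$$

Third, let $f$ be a vector-valued function on $\mathcal X^q$, $q\le4$, and let $|w_{\mathbf i}|\lesssim1$ be weights on $q$-tuples of distinct indices. Then
$$\mathbb E\Big|N^{-q}\sum_{\mathbf i}w_{\mathbf i}f(Z_{\mathbf i})\Big|^2\lesssim\sum_{B\subseteq\{1,\dots,q\}}N^{-|B|}\,\mathbb E\big|\mathbb E[f\mid Z_B]\big|^2 .\tag{A.2}$$
This is Hoeffding's variance computation. There are $O(N^{2q-t})$ pairs of tuples sharing $t$ indices, and the two terms are independent given the shared variables.

Write $\|\varphi\|_*=\max_{0\le j\le3}\|\varphi^{(j)}\|_\infty$, with the convention $\varphi(+\infty)=0$.

**Lemma A.1 (Smoothing).** *Let $R$ be as in (A.1), let $V$ take values in $(-\infty,\infty]$, and let $\mathcal F$ be a $\sigma$-field. Suppose that, for all $\varphi$,*
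$$\mathbb E\big|\mathbb E[\varphi(V)\mid\mathcal F]-\mathbb E\varphi(R)\big|\lesssim\sqrt\beta\,\|\varphi\|_*.$$
*Then $\sup_t|\mathbb P(V\le t\mid\mathcal F)-\mathbb P(R\le t)|\le C\beta^{1/30}$ with probability at least $1-C\beta^{1/30}$. In particular, $d_K(V,R)\lesssim\beta^{1/30}$.*

*Proof.* Assume $a=\beta^{1/30}<1$. Take the quantiles $t_j$ of $R$ at the levels $j/\lceil1/a\rceil\in(0,1)$. Bound each $\mathbf 1_{(-\infty,t_j]}$ above and below by $[0,1]$-valued functions that agree with it outside $[t_j-a^4,t_j+a^4]$ and have $\|\cdot\|_*\lesssim a^{-12}$. The total discrepancy over these $O(1/a)$ functions has mean $\lesssim a^{-1}a^{15}a^{-12}=a^2$. It is therefore at most $a$ with probability at least $1-Ca$. On that event, (A.1) gives an error $O(a)$ at each $t_j$, and monotonicity extends this to all $t$. ∎

In the rest of this appendix, $e_1,\dots,e_N$ are any weights with $\sum e_i^2=1$ and $|e_i|\lesssim N^{-1/2}$. For canonical $f$ on $\mathcal X^q$, put
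$$J_q(f)=\sum_{i_1,\dots,i_q\text{ distinct}}e_{i_1}\cdots e_{i_q}f(Z_{i_1},\dots,Z_{i_q}),\qquad\beta(f)=\sum_{B\ne\emptyset}N^{-|B|}\,\mathbb E\big(\mathbb E[f^2\mid Z_B]\big)^2 .$$
Let $\mathsf G_1,\dots,\mathsf G_N$ be independent isonormal processes on $L^2(P)$. We realize $I_q$ with respect to the isonormal process $\sum_ie_i\mathsf G_i$.

**Lemma A.2 (Invariance).** *Let $f_2,f_4$ be real canonical kernels with $\|f_q\|_2\lesssim1$ and $\beta(f_q)\lesssim\beta$, where $\beta\ge1/N$. Let $F=J_2(f_2)+J_4(f_4)$ and $R=I_2(f_2)+I_4(f_4)$. Let $\Delta_i$ be the sum of the terms of $F$ containing the index $i$. Then*
$$\mathbb E\Delta_i^4\lesssim\beta/N,\qquad\mathbb EF^4\lesssim1+\beta,\qquad|\mathbb EF^2-\mathbb ER^2|\lesssim N^{-1/2},$$
$$|\mathbb E\varphi(F)-\mathbb E\varphi(R)|\lesssim\sqrt\beta\,\|\varphi\|_* .$$
*The last bound still holds if $\sum a_ig(Z_i)$ is added to $F$ and $\sum a_i\mathsf G_i(g)$ to $R$, where $g$ has mean zero and $|a_i|\|g\|_\infty\lesssim N^{-1/2}$.*

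*Proof.* *Reduction to finite dimension.* As in [1], condition each variable on a finite $\sigma$-field of $\mathcal X$. This keeps the kernels canonical, does not increase $\beta(\cdot)$ by Jensen's inequality, and approximates them arbitrarily well in $L^2$. Using Fatou's lemma for the fourth moments, we may assume all kernels have this form.

Choose an orthonormal basis $(\phi_t)$ of the centered functions measurable with respect to that $\sigma$-field. Let $\zeta_i=(\phi_t(Z_i))_t$ and $\mathsf g_i=(\mathsf G_i(\phi_t))_t$. Both have mean zero and identity covariance, and each kernel $f$ is a multilinear form $f[\zeta_{i_1},\dots,\zeta_{i_q}]$.

*Fourth moments.* Consider any hybrid sequence $w_i\in\{\zeta_i,\mathsf g_i\}$, with terms $\omega_{\mathbf i}=e_{i_1}\cdots e_{i_q}f[w_{\mathbf i}]$. We use a standard randomization argument [15, Chapter 10]. If $a$ is constant, $\mathbb Eb=0$ and $\epsilon$ is an independent random sign, then
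$$\mathbb E(a+b)^4\le a^4+8a^2\mathbb Eb^2+3\mathbb Eb^4\le\mathbb E(a+2\epsilon b)^4 .$$
Apply this to $w_1,\dots,w_N$ in turn. Then apply Bonami's inequality, $\mathbb E\pi^4\le9^q(\mathbb E\pi^2)^2$ for polynomials $\pi$ of degree $q$ in the signs. For any set of tuples this gives
$$\mathbb E\Big(\sum_{\mathbf i}\omega_{\mathbf i}\Big)^4\lesssim\sum_{\mathbf i,\mathbf j}\mathbb E\,\omega_{\mathbf i}^2\omega_{\mathbf j}^2 .$$
Suppose $\mathbf i$ and $\mathbf j$ share $t$ indices, in positions $B$ and $B'$ respectively. Conditioning on the shared variables gives
$$\mathbb E\,\omega_{\mathbf i}^2\omega_{\mathbf j}^2\lesssim N^{-2q}\big(\mathbb E|f[w_B,\cdot]|^4+\mathbb E|f[w_{B'},\cdot]|^4\big),$$
where $f[w_B,\cdot]$ is the tensor left after inserting the shared variables. Every matrix $A$ satisfies $\mathbb E|A\mathsf g_i|^4\le3\|A\|_F^4\le3\mathbb E|A\zeta_i|^4$. Hence
$$\mathbb E|f[w_B,\cdot]|^4\le3^q\,\mathbb E\big(\mathbb E[f^2\mid Z_B]\big)^2.$$
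There are $O(N^{2q-t})$ such pairs. If both tuples contain a prescribed index, then $t\ge1$ and there are $O(N^{2q-t-1})$. This proves both fourth moment bounds for every hybrid.

*Replacement.* Each $\Delta_i$ is linear in $w_i$ and has $\mathbb E\Delta_i^2\lesssim1/N$. So $\mathbb E|\Delta_i|^3\lesssim\sqrt\beta/N$ by Cauchy–Schwarz, and the optional linear term preserves this bound. Replace $\zeta_i$ by $\mathsf g_i$ one index at a time. The first two conditional moments of $\Delta_i$ do not change, so Taylor's formula gives a total error $\lesssim\sqrt\beta\|\varphi\|_*$.

The fully Gaussian version of $J_q(f)$ is the multiple integral, over $\mathbb R^N\otimes L^2(P)$, of $e^{\otimes q}\otimes f$ with repeated indices deleted. Without the deletion this integral is $I_q(f)$. Their squared $L^2$ distance is $\lesssim\sum e_i^4\lesssim1/N$. Second moments are the same for all hybrids, so the remaining assertions follow. ∎

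## Appendix B. Proofs of Theorem 3.1 and Corollary 3.1

Write $\delta=\delta(v)$, $s=\operatorname{tr}S$ and $\Gamma_v(x)=\mathbb E[v(x,X')v(x,X')^\top]$. Since $\mathbb E\psi^2\ge s^2\ge\|S\|_F^2$, we have $\delta\ge1/N$. Define the canonical kernels
$$f(x_1,x_2,x_3,x_4)=v(x_1,x_2)^\top v(x_3,x_4),\qquad M(x,y)=\mathbb E[v(x,X)^\top v(X,y)].$$
If $V_a$ is the integral operator of the $a$th coordinate of $v$, then $M$ is the kernel of the positive operator $\sum_aV_a^2$, whose trace is $s$. The product formula gives
$$|G(v)|^2=s+\tfrac12I_4(f)+2I_2(M).$$
Let $\sigma^2=\operatorname{Var}|G(v)|^2$, and put
$$R=\frac{|G(v)|^2-s}\sigma,\qquad F=\frac{\frac12J_4(f)+2J_2(M)}\sigma,\qquad\Lambda=2\sum_ie_i^2(\psi(Z_i)-s).$$

**Proposition B.1.** *For any weights as in Appendix A:*

1. $2\|S\|_F^2+4\|M\|_2^2\le\sigma^2\le2\|S\|_F^2+12\|M\|_2^2$.
2. $\beta(f)+\beta(M)\lesssim\sigma^4(\delta+\delta^2)$.
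3. $\mathbb E\big(\frac12|J_2(v)|^2-s-\sigma F-\Lambda\big)^2\lesssim N^{-1}\mathbb E\|\Gamma_v(X)\|_F^2+N^{-2}\mathbb E|v|^4$.

We first deduce the two results, and prove the proposition in Appendix B.3.

### B.1. Proof of Theorem 3.1

We may assume $\delta\le1$. Since $\|\Gamma_v\|_F\le\psi$ and $\mathbb E\Lambda^2\lesssim\mathbb E\psi^2/N$, parts 1 and 3 give
$$\mathbb E\big|\tfrac12|J_2(v)|^2-s-\sigma F\big|\lesssim\sigma\sqrt\delta.\tag{B.1}$$
Parts 1 and 2, with Lemma A.2, give
$$|\mathbb E\varphi(F)-\mathbb E\varphi(R)|\lesssim\sqrt\delta\,\|\varphi\|_*.\tag{B.2}$$
For the weights in (2.1), $\mathbb E|U(v)-J_2(v)/\sqrt2|^2\lesssim s/N^2$ and $\mathbb E|J_2(v)|^2\le2s$. Therefore
$$\mathbb E\big||U(v)|^2-\tfrac12|J_2(v)|^2\big|\lesssim s/N\le\sigma\sqrt\delta.\tag{B.3}$$
Now apply Lemma A.1 to $V=(|U(v)|^2-s)/\sigma$ with the trivial $\sigma$-field. ∎

### B.2. Proof of Corollary 3.1

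The class $\mathcal C$ is invariant under invertible linear maps, so we may replace $\mathbf k$ by $h$. For a nonzero $A\succeq0$, take $v=A^{1/2}h$. Then $S=A$, and Cauchy–Schwarz gives
$$\psi^2=(\operatorname{tr}A\Gamma)^2\le\operatorname{tr}\Gamma\cdot\operatorname{tr}(A^2\Gamma),\qquad|v|^4\le|h|^2\,h^\top A^2h .$$
Thus $\delta(v)\le\kappa_1/N+\kappa_2/N^2$, and Theorem 3.1 covers the ellipsoids.

For a half-space, take $v=u^\top h$ with $|u|=1$. The same bound on $\delta(v)$ holds, $\beta(v)\le2\delta(v)$, and $U(v)-J_2(v)/\sqrt2$ has $L^2$ norm $O(1/N)$. So Lemmas A.2 and A.1 apply to $U(v)$ directly.

Finally, under the fourth moment condition, $\mathbb E[h_a^2(u^\top h)^2]\le\kappa$ and $\mathbb E[\Gamma_{aa}\,u^\top\Gamma u]\le\kappa$ by Cauchy–Schwarz and Jensen. Summing over $a$ gives $\kappa_1,\kappa_2\le\kappa r$. ∎

### B.3. Proof of Proposition B.1

*Part 1.* We have $\|f\|_2=\|S\|_F$. Averaging over the three pairings of four variables gives
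$$\|\operatorname{sym}f\|_2^2=\tfrac13\|S\|_F^2+\tfrac23\vartheta,\qquad\vartheta=\sum_{a,b}\operatorname{tr}(V_aV_bV_aV_b).$$
Hence $\sigma^2=2\|S\|_F^2+4\vartheta+8\|M\|_2^2$. The claim follows from $|\vartheta|\le\sum_{a,b}\operatorname{tr}(V_a^2V_b^2)=\|M\|_2^2$. (The lower bound reflects the known positive correlation of squares of multiple integrals [14].)

*Part 2.* Let $B_1=B\cap\{1,2\}$ and $B_2=B\cap\{3,4\}$. If $B_2$ is empty, then
$$\mathbb E[f^2\mid Z_B]\le\|S\|\,\mathbb E[|v_{12}|^2\mid Z_{B_1}],$$
and similarly if $B_1$ is empty. These sets contribute $\lesssim\sigma^4\delta$ to $\beta(f)$. For the other sets,
$$\mathbb E[f^2\mid Z_B]\le\mathbb E[|v_{12}|^2\mid Z_{B_1}]\;\mathbb E[|v_{34}|^2\mid Z_{B_2}],$$
and by independence they contribute $\lesssim\sigma^4\delta^2$.

Next write $M=\mathsf V^*\mathsf V$, where $\mathsf V\phi=(V_a\phi)_a$. Then $M(x,\cdot)=\mathsf V^*v(x,\cdot)$, so
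$$\mathbb EM(x,X')^2\le\|M\|\psi(x)\le\sigma\psi(x).$$
Also $M(x,y)^2\le\psi(x)\psi(y)$. Hence $\beta(M)\le2\sigma^2\mathbb E\psi^2/N+(\mathbb E\psi^2/N)^2\lesssim\sigma^4(\delta+\delta^2)$.

*Part 3.* Sort the terms of the square by the number of shared indices:
$$\tfrac12|J_2(v)|^2=\tfrac12J_4(f)+2\sum_{i,j,k\text{ distinct}}e_i^2e_je_k\,v_{ij}^\top v_{ik}+\sum_{i\ne j}e_i^2e_j^2|v_{ij}|^2 .$$
The kernel $v_{12}^\top v_{13}-M(Z_2,Z_3)$ is canonical, with second moment at most $\mathbb E\|\Gamma_v\|_F^2$. By (A.2), its contribution to the middle sum has second moment $\lesssim\mathbb E\|\Gamma_v\|_F^2/N$. What remains of that sum is
$$2\sum_{j\ne k}(1-e_j^2-e_k^2)e_je_kM(Z_j,Z_k).$$
This differs from $2J_2(M)$ by $O(\|M\|_2/N)=O(s/N)$ in $L^2$.

By the Hoeffding decomposition, the last sum equals
$$s\Big(1-\sum_ie_i^4\Big)+2\sum_ie_i^2(1-e_i^2)(\psi(Z_i)-s)$$
plus a canonical term with second moment $\lesssim\mathbb E|v|^4/N^2$. Since $s^2\le\mathbb E\psi^2\le\mathbb E|v|^4$, the claim follows. ∎

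## Appendix C. Proof of Theorem 4.1

Assume $\varepsilon\le1/2$, and use the notation of Appendix B with $v=h$. Put $\varepsilon_0=(L+\gamma s)/N$. Since $S\preceq I$, we have $\max(\|S\|_F,\|S\|_F^2)\le s$, and so
$$\varepsilon_0\le\varepsilon,\qquad\delta(h)\le2\varepsilon,\qquad\sqrt{s\varepsilon_0}+\varepsilon_0\lesssim\sigma\sqrt\varepsilon.\tag{C.1}$$
Let $\bar h_i=m^{-1}\sum_{j\le m}h_{ij}$, $\bar h=m^{-1}\sum_{i\le m}\bar h_i$ and $\hat h_{ij}=h_{ij}-\bar h_i-\bar h_j+\bar h$. Since $h$ is canonical, $\mathbb E|\bar h|^2\le\mathbb E|\bar h_1|^2\lesssim L/N$. Set
$$\hat S=\frac1{m^2}\sum_{i,j\le m}\hat h_{ij}\hat h_{ij}^\top,\qquad\Xi=\hat S-S,\qquad W=U(h),\qquad W^*=(\Sigma+\lambda I)^{-1/2}U^* .$$
Then $T=W^\top(I+\Xi)^{-1}W$, and likewise for $T^*$ with $W^*$. If $\|\Xi\|\le1/2$, then
$$\big|w^\top(I+\Xi)^{-1}w-|w|^2\big|\le2|w|\,|\Xi w|\qquad\text{for all }w.\tag{C.2}$$
The crude bound $|\Xi W|\le\|\Xi\|_F|W|$ would lose a factor $\sqrt s$. The next lemma avoids this loss, although $\Xi$ and $W$ depend on the same data.

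**Lemma C.1.** $\;\mathbb E\min(1,\|\Xi\|_F^2)+\mathbb E\min(1,|\Xi W|^2)\lesssim\varepsilon_0$.

### C.1. Completing the Proof

*Part 1.* The event $\{\|\Xi\|_F\le\frac12,\ |\Xi W|\le1\}$ has probability at least $1-C\varepsilon_0$. By (C.2), Lemma C.1 and $\mathbb E|W|^2\lesssim s$, the expectation of $|T-|W|^2|$ over this event is $\lesssim\sqrt{s\varepsilon_0}\lesssim\sigma\sqrt\varepsilon$. Together with (B.1)–(B.3), this verifies the hypothesis of Lemma A.1 for $V=(T-s)/\sigma$.

*Part 2.* Let $\tilde W=(\sqrt2m)^{-1}\sum_{i\ne j\le m}\xi_i\xi_jh_{ij}$. Then $\mathbb E|\tilde W|^2\le s$, and
$$\mathbb E|W^*-\tilde W|^2=\frac1{m^2}\sum_{i,j\le m}\mathbb E\big|\hat h_{ij}-h_{ij}\mathbf 1\{i\ne j\}\big|^2\lesssim\varepsilon_0 .$$
On $\Omega=\{\|\Xi\|_F\le\frac12\}$ we have $\mathbb E^*|\Xi W^*|^2=\operatorname{tr}(\Xi\hat S\Xi)\le\frac32\|\Xi\|_F^2$. So (C.1), (C.2) and Lemma C.1 give
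$$\mathbb E\big[\mathbf 1_\Omega\,\big|T^*-|\tilde W|^2\big|\big]\lesssim\sigma\sqrt\varepsilon,\qquad\mathbb P(\Omega^c)\lesssim\varepsilon.\tag{C.3}$$

Now regard $(X_i,\xi_i)$ as the observations, with weights $e_i=m^{-1/2}\mathbf 1\{i\le m\}$. Then $\tilde W=J_2(\tilde h)/\sqrt2$, where
$$\tilde h((x,\xi),(x',\xi'))=\xi\xi'h(x,x').$$
Multiplication by $\xi$ is an isometry, so $G(\tilde h)$ has the law of $G(h)$. Also $\delta(\tilde h)\le9\delta(h)$. Hence (B.1) and (B.2) hold for the corresponding polynomial $\tilde F$, with $\varepsilon$ in place of $\delta$.

It remains to show that $\mathbb E^*\varphi(\tilde F)$ concentrates. Let $\Delta_i$ be the part of $\tilde F$ containing the index $i$. It is linear in $\xi_i$, and $\tilde F-\Delta_i$ does not involve $(X_i,\xi_i)$. The first-order Taylor term therefore vanishes under $\mathbb E^*$, so
$$|\mathbb E^*\varphi(\tilde F)-\mathbb E^*\varphi(\tilde F-\Delta_i)|\le\tfrac12\|\varphi\|_*\,\mathbb E^*\Delta_i^2 .$$
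The Efron–Stein inequality and Lemma A.2 give
$$\operatorname{Var}\big(\mathbb E^*\varphi(\tilde F)\big)\le\tfrac14\|\varphi\|_*^2\sum_i\mathbb E\Delta_i^4\lesssim\varepsilon\|\varphi\|_*^2 .$$
Together with (C.3), this verifies the hypothesis of Lemma A.1 for $V=(T^*-s)/\sigma$, with $\mathcal F$ generated by the data.

*Part 3.* The law of $|G(h)|^2$ is continuous by (A.1). On the event in part 2, $\hat t_\alpha$ lies between its quantiles of levels $1-\alpha\mp2C\varepsilon^{1/30}$, read as $\mp\infty$ if the level leaves $(0,1)$. Apply part 1 at these two deterministic points. ∎

### C.2. Proof of Lemma C.1

We repeatedly use $S\preceq I$, $s\le L\le N$ and
$$\mathbb E(h_{12}^\top h_{13})^2=\mathbb E\|\Gamma(X)\|_F^2\le\gamma s .$$
Put $H_{ij}=h_{ij}h_{ij}^\top-S$. Expanding the double centering gives $\Xi=\Xi_0-S/m+\Xi_1-\Xi_2$, where
$$\Xi_0=\frac1{m^2}\sum_{i\ne j\le m}H_{ij},\qquad\Xi_1=\frac1{m^2}\sum_{i\le m}h_{ii}h_{ii}^\top,\qquad\Xi_2=\frac2m\sum_{i\le m}\bar h_i\bar h_i^\top-\bar h\bar h^\top .$$

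*The main term.* By (A.2), $\mathbb E\|\Xi_0\|_F^2\lesssim\gamma s/N+L^2/N^2\lesssim\varepsilon_0$. Write
$$\Xi_0W=\frac1{m^2}\sum_{i\ne j\le m}\sum_{k\ne l}c_{kl}H_{ij}h_{kl}=A_0+A_1+A_2,$$
where $A_t$ collects the terms with $|\{i,j\}\cap\{k,l\}|=t$. All coefficients are $O(N^{-3})$, and we apply (A.2) to each $A_t$.

For $A_0$ the kernel is $H_{12}h_{34}$. Its conditional mean vanishes unless $B$ contains $\{3,4\}$ and meets $\{1,2\}$. Since $h_{34}$ has covariance $S\preceq I$,
$$\mathbb E|A_0|^2\lesssim N^{-1}\mathbb E\|\Gamma(X)-S\|_F^2+N^{-2}\mathbb E\|H_{12}\|_F^2\lesssim\varepsilon_0 .$$

For $A_1$ the kernel is $H_{12}h_{13}$, and $B$ must contain $3$. Its mean given $Z_3$ is $\mathbb E[\Gamma(Z_1)h_{13}\mid Z_3]$. For unit vectors $u$ we have $\mathbb E|\Gamma(X)u|^2\le\gamma$, so by Cauchy–Schwarz this mean has squared norm at most $\gamma\psi(Z_3)$. Also $\mathbb E|H_{12}h_{13}|^2\le2L\gamma s+2s$. Thus
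$$\mathbb E|A_1|^2\lesssim\gamma s/N+(L\gamma s+s)/N^2\lesssim\varepsilon_0 .$$

For $A_2$ the kernel $H_{12}h_{12}$ is bounded by $2L^{3/2}$. Its mean is $\mathbb E[|h|^2h]$, which has norm at most $L$ because $S\preceq I$. Thus
$$\mathbb E|A_2|^2\lesssim N^{-2}(L^2+L^3/N)\lesssim\varepsilon_0 .$$

*The remaining terms.* Each $A\in\{S/m,\Xi_1,\Xi_2\}$ is positive semidefinite, with $\mathbb E\operatorname{tr}A\lesssim L/N$. We claim that $\mathbb E\,W^\top AW\lesssim\varepsilon_0$. Since $|AW|^2\le\operatorname{tr}A\cdot W^\top AW$, the claim gives $\mathbb E\|A\|_F+\mathbb E|AW|\lesssim\varepsilon_0$. The lemma then follows from $\min(1,(a+b)^2)\le2a^2+2b$ for $a,b\ge0$.

For $S/m$ the claim follows from $\operatorname{Cov}W\preceq CI$. For the other two matrices, let $W_{-1}$ and $W_{-1j}$ be $W$ with all terms containing the indicated indices removed. The vector $W_{-1}$ is independent of $Z_1$, and $\mathbb E|W-W_{-1}|^2\lesssim s/N\le1$. Therefore
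$$\mathbb E(h_{11}^\top W)^2\lesssim L,$$
which proves the claim for $\Xi_1$.

For $\Xi_2$ it suffices, by symmetry, to bound the second moment of
$$\bar h_1^\top W=\frac{h_{11}^\top W}m+\frac1m\sum_{j=2}^mh_{1j}^\top W_{-1j}+\frac1m\sum_{j=2}^mh_{1j}^\top(W-W_{-1j}).$$
The first term contributes $O(L/N^2)$. Given $Z_1$, the second is a canonical sum of order three with coefficients $O(N^{-2})$, so it contributes $O(\|S\|_F^2/N)$. Each summand of the third term equals
$$2c_{1j}|h_{1j}|^2+2\sum_{l\ne1,j}h_{1j}^\top(c_{1l}h_{1l}+c_{jl}h_{jl}).$$
The terms in $l$ are orthogonal, so this has second moment $\lesssim L^2/N^2+\gamma s/N$. All three contributions are $O(\varepsilon_0)$. ∎

## Appendix D. Proof of Theorem 5.1

Let
$$\ell=N^{-1/2}\sum_{i>m}g(Z_i),\qquad\ell_G=N^{-1/2}\sum_{i>m}\mathsf G_i(g),\qquad\tau^2=n\|g\|_2^2/N.$$
Under $H_0$ the log-likelihood ratio is $\ell-\tau^2/2+o_{\mathbb P}(1)$. By Appendix C, $V=(T-s)/\sigma$ equals $F+o_{\mathbb P}(1)$.

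By Lemma A.2, the characteristic functions of $(F,\ell)$ and $(R,\ell_G)$ differ pointwise by $o(1)$. This holds first for bounded $g$, and then in general by $L^2$ approximation. So every subsequence has a further subsequence along which $\tau$ converges and $(V,\ell)$ and $(R,\ell_G)$ have a common limit $(R_\infty,\ell_\infty)$. By (A.1), $R_\infty$ has no atoms.

Apply Le Cam's third lemma [17, Theorem 6.6] to both sequences. The law of $V$ under $H_1$ has the same limit as the law of $R$ under the tilt $e^{\ell_G-\tau^2/2}$. This limit is absolutely continuous with respect to the law of $R_\infty$. It therefore has no atoms, and the Kolmogorov distance between the two laws tends to zero.

By the Cameron–Martin formula, the tilt shifts $I_1(\phi)$ by $-\theta\langle g,\phi\rangle$. After changing the sign of the isonormal process, $G(h)$ under the tilt has the law of $G_g$. This proves $d_K(T,|G_g|^2)\to0$. By contiguity, the event in Theorem 4.1(2) has probability tending to one under $H_1$. The law of $|G_g|^2$ is also contiguous to that of $|G(h)|^2$, so the bracketing of $\hat t_\alpha$ in Appendix C.1 gives the power formula.

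For the last assertion, Cauchy–Schwarz gives $|(h\phi)(x)|^2\le\gamma\|\phi\|_2^2$ for every $\phi$ and $x$. Hence
$$\|M\|\le\gamma.\tag{D.1}$$
When $\lambda=0$, the coordinates $h_a$ are orthonormal and $\gamma\ge1$. The deterministic part of $G_g$ then has norm $O(1)$ by Bessel's inequality, so its inner product with $G(h)$ has variance $O(1)$. Also $\mathbb E|I_1(hg)|^2=O(\gamma)$, and
$$I_2(h)^\top I_1(hg)=I_3\Big(\sum_ah_a\otimes h_ag\Big)+2I_1(Mg)$$
has second moment $O(\gamma^2)$. Thus $\mathbb E\big||G_g|^2-|G(h)|^2\big|=O(\gamma)$. This is $o(\sigma)$, because $\sigma^2\ge2r$. By (A.1), $\mathbb P(|G_g|^2>t_\alpha)\to\alpha$. ∎

## Appendix E. Proofs from Section 6

### E.1. Proof of Proposition 6.1

*Family (a).* The coordinates are independent, so $\Sigma$ is a fixed multiple of $I$, and $\Gamma(x)$ is diagonal with bounded entries. Each $h_a$ is bounded by the same constant, so $L=O(r)$.

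*Family (b).* Every linear combination has the form $K=\phi(u)$, where $u=e^{-|x-y|^2}$ and $\phi$ is a polynomial of degree at most $r$. Fix $x$ and let $y$ be uniform. Then $|x-y|^2$ has density proportional to $(t(4-t))^{d/2-1}$ on $[0,4]$, whatever $x$ is. Let $\|\phi\|_0$ be the resulting $L^2$ norm of $\phi(u)$.

The map $t\mapsto e^{-t}$ is bi-Lipschitz on $[0,4]$. So the density of $u$ is comparable to that of an affine function of $x^\top y$ with the same range. The polynomials of degree at most $r$ on $\mathbb S^d$ form a rotation-invariant space of dimension $O(r^d)$, and its reproducing kernel equals that dimension on the diagonal. Consequently
$$\max_{[e^{-4},1]}\phi^2\lesssim r^d\|\phi\|_0^2 .\tag{E.1}$$

Subtract a constant so that $\phi(u)$ has mean zero under the uniform law. This does not change $K^\circ$. The norm $\|K^\circ\|_2$ is the $L^2(P^2)$ distance from $K$ to the functions of the form $a(x)+b(y)$. Under the uniform law that distance is $\|\phi\|_0$, so $\|K^\circ\|_2\gtrsim\|\phi\|_0$. On the other hand, $\mathbb EK^\circ(x,X')^2\lesssim\|\phi\|_0^2$ for every $x$, and $\|K^\circ\|_\infty\le4\|K\|_\infty$. Thus $\Sigma$ is invertible, and (4.1) and (E.1) give $\gamma\lesssim1$ and $L\lesssim r^d$.

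The polynomial $u(1-u)^{r-1}$ is bounded by one, and its coefficient vector has squared norm at least $2^{r-1}$. Hence $\lambda_{\min}(\Sigma)\le2^{1-r}$.

*Family (c).* We use Erdélyi's inequality [5]. For real exponents, every $\phi(t)=\sum_{j=0}^rb_je^{\mu_jt}$ satisfies
$$\max_{[0,b]}|\phi'|\le C_b\Big(r^2+\sum_j|\mu_j|\Big)\max_{[0,b]}|\phi| .$$
By connectedness, the range of $D$ is an interval $[0,b]$ with $b>0$. For a nonzero combination $K=\phi(D)$,
$$\phi(0)-\phi(D(x,y))=\tfrac12\{K^\circ(x,x)+K^\circ(y,y)\}-K^\circ(x,y).$$
So $0<\max|\phi-\phi(0)|\le2\|K^\circ\|_\infty$. Erdélyi's inequality, applied to $\phi-\phi(0)$, shows that $K^\circ$ is Lipschitz with constant $O(r^2)\|K^\circ\|_\infty$. Therefore $|K^\circ|\ge\|K^\circ\|_\infty/2$ on a product of two balls with radius of order $r^{-2}$. This gives $\|K^\circ\|_2^2\gtrsim r^{-4d}\|K^\circ\|_\infty^2$. Thus $\Sigma$ is invertible and $\gamma\le L\lesssim r^{4d}$.

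Finally, choose a unit vector $(b_a)$ with $\sum_ab_a\nu_a^j=0$ for $0\le j\le r-2$. Taylor's theorem gives $|\sum_ab_aK_a|\le\sqrt r\,C^r/(r-1)!$. So $\lambda_{\min}(\Sigma)\le e^{-r}$ for large $r$.

The last two columns of the table now follow from (4.1) and (1.1). ∎

### E.2. Proof of Theorem 6.1(1)

Sufficiency follows from Corollary 3.1, because $\kappa_1,\kappa_2\le L\lesssim r$.

For necessity, pass to a subsequence with $r\ge2cN$ for some $c>0$. Let $j=\lfloor cN\rfloor$ and $r'=\lfloor\eta j\rfloor$, where $\eta\in(0,1)$ is chosen below. Let the coordinates of $v$ be an orthonormal basis for the span of $K_a^\circ$, $j<a\le j+r'$. The events $\{|U(v)|^2\le t\}$ then correspond to sets in $\mathcal C$. We first show that, for suitable $\eta$,
$$\operatorname{Var}\psi(X)\gtrsim N^2 .\tag{E.2}$$

The kernels in this span come from $\phi(u)=u^j\pi(u)$ with $\deg\pi\le r'$. These are incomplete polynomials in the sense of Lorentz, and they concentrate near $u=1$. To see this, fix a small $\tau>0$. Chebyshev's growth bound gives $\max_{[0,1]}|\pi|\le C_\tau^{r'}\max_{[1-\tau/2,1]}|\pi|$. Hence
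$$\max_{[0,1-\tau]}|\phi|\le C_\tau^{\eta j}\Big(\frac{1-\tau}{1-\tau/2}\Big)^j\max_{[e^{-4},1]}|\phi| .$$
Choose $\eta=\eta(\tau)$ so that the factor on the right is exponentially small in $j$. By (E.1), $K(x,\cdot)$ is then uniformly $o(\|\phi\|_0)$ outside an arc of length $O(\sqrt\tau)$ around $x$.

The continuity of $p$ and Cauchy–Schwarz on that arc give, for large $N$,
$$\big|\mathbb EK(x,X')^2-p(x)\|\phi\|_0^2\big|\le\omega\|\phi\|_0^2,\qquad|\mathbb EK(x,X')|\le\omega\|\phi\|_0,$$
where $\omega\to0$ as $\tau\to0$, uniformly in $x$ and $\phi$. So $\mathbb EK^\circ(x,X')^2/\|K^\circ\|_2^2$ is uniformly close to $p(x)/\mathbb Ep(X)$. Averaging over the basis, the same is true of $\psi(x)/r'$. Since $\operatorname{Var}p(X)>0$, a small fixed $\tau$ gives (E.2).

For this $v$, Proposition 6.1 gives $|v|^2\lesssim N$ and $\|\Gamma_v\|\lesssim1$, so $\delta(v)\lesssim1$. By (D.1), $\|M\|_2^2\le\|M\|r'\lesssim N$, and therefore $\sigma^2\asymp N$. Proposition B.1(3) and the first inequality in (B.3) yield
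$$\frac{|U(v)|^2-r'}\sigma=F+\frac\Lambda\sigma+o_{\mathbb P}(1).$$
By Lemma A.2, $\mathbb EF^2\to1$ and $\mathbb EF^4\lesssim1$. The variable $\Lambda$ is orthogonal to $F$ and is a sum of $N$ independent, uniformly bounded, centered terms. By (E.2), $\operatorname{Var}(\Lambda/\sigma)\gtrsim1$.

Thus $F+\Lambda/\sigma$ is bounded in $L^4$, and its second moment is eventually at least $1+c'$ for some $c'>0$. The variable $R$ has second moment one and is bounded in $L^4$ by hypercontractivity. If $d_{\mathcal C}\to0$, the two would have a common subsequential limit in law. Uniform integrability would then force equal limiting second moments, which is a contradiction. ∎

### E.3. Proof of Theorem 6.1(2)

Here $h_a(x,y)=x_ay_a$. Let $\chi_a\in\{-1,1\}^N$ list the $a$th coordinates of the pooled sample, so that the $\chi_a$ are i.i.d. Let $\Pi$ be the projection that centers the first $m$ entries of a vector and sets the others to zero. Put $y_a=\Pi\chi_a/\sqrt m$, and pad $\xi$ with zeros. Then $\hat S_{ab}=(y_a^\top y_b)^2$.

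Both $W_a$ and $W_a^*$ have the form $w_a=\chi_a^\top A\chi_a$, with $A=(c_{ij})$ and $A=(\Pi\xi\xi^\top\Pi-\Pi)/(\sqrt2m)$ respectively. In both cases
$$\|A\|_F+\sum_i|A_{ii}|+\sqrt m\,|\operatorname{tr}A|=O(1),\tag{E.3}$$
in probability for the second matrix.

*Estimating the covariance has no effect.* We claim that, for deterministic symmetric $A$ satisfying (E.3),
$$w^\top\hat S^{-1}w=|w|^2+O_{\mathbb P}(1).\tag{E.4}$$
By conditioning on $\xi$, this also applies to $W^*$.

The orders below hold in every $L^q$, by Bonami's inequality. We have $w_a=O(1)$, $|y_a|^2=1+O(1/m)$ and $\Xi_{ab}=O(1/m)$. For $a\ne b$, $\Xi_{ab}=(y_a^\top\chi_b)^2/m$, so $\mathbb E\Xi_{ab}^2\le3/m^2$. Moreover,
$$\mathbb E[\Xi_{ab}w_b\mid\chi_a]=\frac1m\Big(|y_a|^2\operatorname{tr}A+2y_a^\top Ay_a-2\sum_iA_{ii}y_{ai}^2\Big)=\frac{\operatorname{tr}A}m+O(m^{-2}).$$
The last step uses $y_{ai}^2\le4/m$ and $\operatorname{tr}(\Pi A)=O(1)$. This conditional mean is $O(m^{-3/2})$. Since $\mathbb Ew_a=\operatorname{tr}A$, we also get $\mathbb E[w_a\Xi_{ab}w_b]=O(m^{-2})$.

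Apply (A.2) with the $\chi_a$ as observations, conditioning on $\chi_a$ for the $a$th coordinate of $\Xi w$. The diagonal of $\Xi$ contributes $O(1)$, and we obtain
$$\mathbb E(w^\top\Xi w)^2\lesssim1+\frac{r^4}{m^4}+\frac{r^3}{m^3}+\frac{r^2}{m^2},\qquad\mathbb E|\Xi w|^2\lesssim1+\frac{r^3}{m^3}+\frac{r^2}{m^2}.$$
Similarly, $\sum_{a\ne b}\Xi_{ab}^2$ has variance $O(r^3/m^4)$. Hence $\|\Xi\|_F^2\le3c^2+o_{\mathbb P}(1)$. Since $3c^2<1$, it follows that $\|\hat S^{-1}\|=O_{\mathbb P}(1)$. The identity $\hat S^{-1}=I-\Xi+\Xi\hat S^{-1}\Xi$ now gives (E.4).

*The statistic.* The $W_a$ are i.i.d. with $\mathbb EW_a^2=1+O(1/N)$. They converge, with all moments, to $(\zeta^2-1)/\sqrt2$, where $\zeta\sim\mathcal N(0,1)$. The square of this limit has variance $14$. Lyapunov's theorem and (E.4) give
$$(T-r)/\sqrt r\to\mathcal N(0,14).$$

*The bootstrap.* Following Hoeffding [8], take two independent multiplier vectors $\xi,\xi'$. Given both, the pairs $(W_a^*,W_a^{*\prime})$ are i.i.d. in $a$, with
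$$W_a^*=\{(y_a^\top\xi)^2-|y_a|^2\}/\sqrt2.$$
In probability, $|\Pi\xi|^2/m\to1$, $\xi^\top\Pi\xi'/m\to0$ and $\max_i|(\Pi\xi)_i|/\sqrt m\to0$. So the conditional law of a pair converges, with all moments, to that of two independent copies of $(\zeta^2-1)/\sqrt2$. The conditional mean of the square is
$$\mathbb E[(W_a^*)^2\mid\xi]=(\operatorname{tr}A)^2+2\sum_{i\ne j}A_{ij}^2=|\xi|^4/m^2+O_{\mathbb P}(1/m),$$
and $\sqrt r\,(|\xi|^4/m^2-1)\to\mathcal N(0,8c)$.

By the conditional Lyapunov theorem and (E.4), the two copies of $(T^*-r)/\sqrt r$ converge jointly to independent $\mathcal N(0,14+8c)$ variables. Therefore $\mathbb P^*((T^*-r)/\sqrt r\le t)$ has mean tending to $\Phi(t/\sqrt{14+8c})$ and variance tending to zero. It follows that
$$(\hat t_\alpha-r)/\sqrt r\to\Phi^{-1}(1-\alpha)\sqrt{14+8c}$$
in probability. Comparing with the limit of $(T-r)/\sqrt r$ gives the stated level. ∎
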